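# THE WORST CASE GAP OF UNIMODAL MOMENT BOUNDS FOR LOGCONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subasi, Subasi and Prékopa proposed to bound the c.d.f. of a discretized PERT path length by the use of its first $m$ moments, its unimodality and its mode. We show that, as $m\to\infty$, the largest gap between these bounds, over all logconcave distributions on finite equidistant grids of any size, is $(2\pi^2+o(1))/\log^2m$. Paths with two beta distributed arcs, whose parameters depend on $m$, asymptotically attain this value. Imposing logconcavity instead of unimodality improves the worst case by a constant factor only. We also prove that the largest total variation distance between two finitely supported logconcave distributions on the integers with the same first $m$ moments is $(\pi^4/16+o(1))/\log^2m$.

*Keywords and phrases:* Discrete moment problem, discrete unimodality, logconcavity, PERT, one-sided approximation.

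## 1. Introduction

Let $\xi$ have the distribution $p=(p_0,\dots,p_n)$ on $\{0,\dots,n\}$. We assume that $p$ is logconcave, i.e., its support consists of consecutive integers and $p_j^2\ge p_{j-1}p_{j+1}$. Let $k$ be a mode of $p$. Given the moments $\mu_l=E(\xi^l)$, $l\le m$, the probability $P(\xi\ge r)$ lies between the optimum values of the problems

$$\min(\max)\ \sum_{j=r}^n q_j$$

subject to

$$\sum_{j=0}^n j^lq_j=\mu_l,\quad l=0,\dots,m,\qquad q_0,\dots,q_n\ge0. \tag{1.1}$$

We consider three types of these problems.

(1) The constraint $q_0\le\dots\le q_k\ge\dots\ge q_n$ is added.

(2) The distribution $q$ is required to be logconcave.

(3) No shape constraint is added.

We call the difference of the two optimum values the *gap*. Let $W_1(m)$, $W_2(m)$, $W_3(m)$ be its supremum over all $n,p,k,r$ for the respective types. Let $D(m)$ be the supremum of $\frac12\sum_j|p_j-q_j|$ over all $n$ and all logconcave $p,q$ with the same first $m$ moments.

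The linear programming theory of type 3 problems is due to Prékopa [14]. Subasi, Subasi and Prékopa [16] introduced the constraint of type 1, together with two relaxations, in which either $p_k\ge p_{k+1}$ or $p_{k-1}\le p_k$ is not imposed on the unknown distribution. They suggested the method for the logconcave length of a path in PERT, remarking that a few moments often suffice. Chen, He, Jiang, Ryan and Zhang [5] described optimal solutions of type 2 problems and improved numerically on the bounds of [16]. For logconcave densities see Eskenazis, Nayar and Tkocz [6] and, for exact probability bounds when $m=2$, Pinelis [13] and Grechuk and Zabarankin [8]. These results concern a fixed number of moments.

The gap of type 3 is classically controlled by the Christoffel function (see, e.g., [11]). For the weight $e^{-|x|}$, logarithmic rates of polynomial approximation were obtained by Freud, Giroux and Rahman [7], Lubinsky [12], and Bizeul and Klartag [1]. Asymptotics of the orthogonal polynomials were given by Kriecherbauer and McLaughlin [10]. We are not aware of earlier determinations of the order of $W_1$, $W_2$ or $D$.

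In this paper we prove that, as $m\to\infty$,

$$W_1(m)=\frac{2\pi^2+o(1)}{\log^2m},\qquad D(m)=\frac{\pi^4/16+o(1)}{\log^2m}, \tag{1.2}$$

$$\frac{\pi^4/216-o(1)}{\log^2m}\le W_2(m)\le\frac{\pi(1+2/e)/4+o(1)}{\log^2m}, \tag{1.3}$$

$$W_3(m)=\frac{\pi^2/2+o(1)}{\log m}. \tag{1.4}$$

The formula for $W_1$ also holds for both relaxations. Thus, in the worst case, unimodality already yields the best order obtainable from the moments of a logconcave distribution. For large $m$ the nonconvex problem of type 2 gains a factor between 14 and 44; we do not determine this factor exactly. Relation (1.4) is included for comparison, and we claim no novelty for its order.

In Section 2 we collect some classical inequalities. In Section 3 we prove the upper estimates. In Section 4 we construct the examples that give the lower estimates. In Section 5 we find the number of moments needed in PERT.

## 2. Basic Notions and Theorems

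We write $L=\log m$ and assume that $m$ is large. For a summable sequence $d$ on $\mathbb Z$ let

$$\|d\|=\sum_j|d_j|,\quad \hat d(\omega)=\sum_jd_je^{ij\omega},\quad \Delta d_j=d_{j+1}-d_j,\quad \Delta^2d_j=d_{j+1}-2d_j+d_{j-1}.$$

For functions, $\hat F(\omega)=\int F(x)e^{i\omega x}dx$. A function *of type $\theta$* is an entire function of exponential type at most $\theta$. If such a function $\psi$ is bounded on $\mathbb R$, then $\sup|\psi'|\le\theta\sup|\psi|$ (Bernstein's inequality). We use two related facts.

(A) If $\psi$ is bounded and of type $\theta$, and $\hat d=0$ near $[-\theta,\theta]$, then $\sum d_j\psi(j)=0$. Indeed, by the Paley–Wiener theorem, $\psi=\psi*\chi$ for an even Schwartz function $\chi$ with $\hat\chi\hat d=0$.

(B) If $\hat d(\omega)=0$ for $\tau\le|\omega|\le\pi$, then $\|\Delta d\|=O(\tau)\|d\|$. This is trivial for $\tau\ge1$. Otherwise $d$ equals its convolution with $(\tau\chi(\tau j))_j$, where $\hat\chi$ is a fixed smooth function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

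The next three theorems are due to Bohr and Favard (see [9]), Schur (see [2]) and Beurling (see [17]), respectively.

THEOREM 1. *If $F$ is bounded and its Fourier transform vanishes on $(-\theta,\theta)$, then $\|F\|_\infty\le\frac{\pi}{2\theta}\|F'\|_\infty$ and $\|F\|_\infty\le\frac{\pi^2}{8\theta^2}\|F''\|_\infty$.*

THEOREM 2. *If $R$ is a polynomial of degree at most $m$ and $\sqrt{1-u^2}\,|R(u)|\le1$ on $[-1,1]$, then $|R|\le m+1$ there.*

THEOREM 3. *There is a function $B$ of type $\theta$ such that, on $\mathbb R$,*
$$B(x)\le\mathbf 1_{\{x\ge0\}}\le B(x)+\Big(\frac{\sin(\theta x/2)}{\theta x/2}\Big)^2.$$

Theorem 1 implies that if $d$ is real and $\hat d=0$ on $[-\theta,\theta]$, then

$$\|\Delta d\|\le\frac{\pi}{2\theta}\|\Delta^2d\|,\qquad \|d\|\le\frac{\pi^2}{4\theta^2}\|\Delta^2d\|. \tag{2.1}$$

To see this, let $\bar d$ be the piecewise linear interpolant of $d$. Apply Theorem 1 to the convolutions of $\bar d'$ and $\bar d$ with functions bounded by 1. This gives the first inequality, as well as $\int|\bar d|\le\pi^2\|\Delta^2d\|/(8\theta^2)$. The second inequality follows from $\int_j^{j+1}|\bar d|\ge(|d_j|+|d_{j+1}|)/4$.

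## 3. Upper Estimates for the Gap

All error terms in this section are uniform in $n,p,k,r$. We first show that the moments nearly determine the characteristic function on an interval whose length is governed by the slopes of $\log p$.

THEOREM 4. *For every finitely supported logconcave $p$ there are $a,b>0$ and a positive logconcave distribution $f$ on $\mathbb Z$ such that*

$$e^{-a}\le f_{j+1}/f_j\le e^b,\qquad\|f-p\|=O(L^{-5}). \tag{3.1}$$

*Moreover, put $w=a+b$ and $\theta=w(L-22\log L)/\pi$. There is a real sequence $K$, with $\|K\|=O(L)$, such that $\hat K=1$ near $[-\theta,\theta]$, $\hat K(\omega)=0$ for $2\theta\le|\omega|\le\pi$, and*

$$\|K*(q-f)\|=O(L^{-4}) \tag{3.2}$$

*for every distribution $q$ on $\mathbb Z$ that has the same first $m$ moments as $p$.*

The proof uses a conformal map of a strip onto the disc, as does [1] for the weight $1/\cosh$. It also uses a residual estimate familiar from Krylov approximation of the matrix exponential [3].

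*Proof. Step 1.* Translate so that $M=p_0$ is the largest probability. If $j>0$ and $p_j=Me^{-v}>0$, then logconcavity gives $1\ge M\sum_{l=0}^{j-1}e^{-vl/j}\ge Mj/(1+v)$. Hence

$$p_j\le Me^{1-M|j|},\qquad j\in\mathbb Z. \tag{3.3}$$

Let $\ell$ be the largest $j$ with $p_j\ge M/m$, so that $M\ell\le L+1$. Define

$$a=\min\{\log(p_\ell/p_{\ell+1}),\ ML^5\}.$$

If $p_{\ell+1}=Me^{-v}>0$, then $v>L$ and $\log(p_\ell/p_{\ell+1})\ge v/(\ell+1)\ge Mv/(1+v)$. Thus $M/2\le a\le ML^5$. Define $b$ in the same way on the left.

Keeping $p_0$ fixed, replace by $e^{-a}$ every ratio $p_{j+1}/p_j$, $j\ge0$, that is smaller than $e^{-a}$ or undefined. If $a=ML^5$, the added mass is at most $M/(e^a-1)\le L^{-5}$. Otherwise it is at most $p_{\ell+1}/(e^a-1)\le2/m$. Doing the same on the left and normalizing, we obtain $f$ and (3.1).

Put $a'=(1-1/L)a$ and $b'=(1-1/L)b$. For $j\ge0$ we have $p_j\le Me^{-a(j-\ell)}$. The geometric mean of this bound and (3.3), with weights $1-1/L$ and $1/L$, gives $p_je^{a'j}\le Me^{1+a\ell-Mj/L}$. The left tail is similar. Therefore

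$$\sum_j(1+M|j|)^2e^{sj}p_j\le e^{O(L^6)},\qquad -b'\le s\le a'. \tag{3.4}$$

*Step 2.* Write $\theta_c=w(L-c\log L)/\pi$. We claim that

$$|\hat p(\omega)-\hat q(\omega)|\le m^{-2},\qquad|\omega|\le\theta_{20}. \tag{3.5}$$

The strip $-b'<\operatorname{Re}s<a'$ is mapped conformally onto the unit disc by

$$z(s)=\frac{\zeta(s)-\zeta(0)}{\zeta(s)-\overline{\zeta(0)}},\qquad\zeta(s)=\exp\frac{i\pi(s+b')}{a'+b'}.$$

Cauchy's estimate gives $|z'(i\omega)|=O(1/M)$. Since $\sin(\pi b/w)\ge1/(2L^5)$, for $0<|\omega|\le\theta_{20}$ we have

$$|z(i\omega)|^{-2}=1+\frac{\sin^2(\pi b/w)}{\sinh^2\big(\pi\omega/(2a'+2b')\big)}\ge1+\frac{L^9}{m}.$$

Expand $e^{sx/2}=\sum_{\nu\ge0}P_\nu(x)z(s)^\nu$. As $z(0)=0$, each $P_\nu$ is a polynomial of degree at most $\nu$, and $P_0=1$. By Cauchy's formula and (3.4), the $L^2(p)$ norm of $(1+M|x|)P_\nu(x)$ is at most $e^{O(L^6)}$, uniformly in $\nu$. Let

$$Q_\omega=\sum_{\nu<\lfloor m/2\rfloor}P_\nu\,z(i\omega)^\nu,\qquad R_\omega=\Big(\frac{\partial}{\partial\omega}-\frac{ix}2\Big)Q_\omega.$$

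The operator in parentheses annihilates the full series. Consequently, for $|\omega|\le\theta_{20}$,

$$\|R_\omega\|_{L^2(p)}\le\frac{e^{O(L^6)}}M\sum_{\nu\ge\lfloor m/2\rfloor}\nu\,|z(i\omega)|^{\nu-1}\le\frac{e^{O(L^6)-L^9/5}}{M}\le\frac1{Mm^3}.$$

On the real line $|R_\omega|^2$ is a polynomial of degree at most $m$, so the same bound holds in $L^2(q)$.

Now integrate the identity $\partial_\omega(e^{-i\omega x/2}Q_\omega)=e^{-i\omega x/2}R_\omega$, using $Q_0=1$ and $\theta_{20}\le ML^6$. It follows that $Q_\omega-e^{i\omega x/2}$ has norm at most $L^6/m^3$ in both spaces. Since $Q_\omega^2$ has the same expectation under $p$ and $q$, we obtain (3.5).

*Step 3.* If $\theta_{20}\ge\pi$, let $K$ be the unit mass at 0. Otherwise let $\hat K$ be the trapezoid on $[-\pi,\pi]$ that equals 1 for $|\omega|\le\theta_{21}$ and 0 for $|\omega|\ge\theta_{20}$. In the latter case

$$|K_j|\le\min\Big\{\frac{\theta_{20}}\pi,\ \frac{2}{\pi(\theta_{20}-\theta_{21})j^2}\Big\}.$$

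In both cases $\|K\|=O(L)$ and $\sum_{|j|>m/M}|K_j|=O(1/m)$.

By (3.3) and the equality of the second moments, $p$ and $q$ give mass $O(m^{-2})$ to $\{|j|>m/M\}$. So the terms with $|j|>2m/M$ contribute $O(1/m)$ to $\|K*(q-p)\|$. By (3.5), each remaining term is at most $\theta_{20}m^{-2}$, and their sum is $O(L^6/m)$. Together with (3.1), this proves (3.2). □

If $\theta\ge\pi$, then $K$ is the unit mass and $\|q-p\|=O(L^{-4})$, which implies all upper estimates below. We therefore assume $\theta<\pi$. Note that $w/\theta=(\pi+o(1))/L$. Applying (A) to $(q-f)-K*(q-f)$, we get

$$\sum_j(q_j-f_j)\psi(j)=O(L^{-4})\sup|\psi| \tag{3.6}$$

for every bounded $\psi$ of type $\theta$. By (3.1), $1\ge\frac12\big(\coth\frac a2+\coth\frac b2\big)\max_j f_j$, whence

$$\max_jf_j\le ab/w\le w/4. \tag{3.7}$$

### 3.1. TYPE 1: The Case of the Unimodality Constraint

Let $S(x)=2J_1(x)/x$, where $J_1$ is the Bessel function. This is the characteristic function of the semicircle law on $[-1,1]$. It is of type 1, it is $O(|x|^{-3/2})$ on $\mathbb R$, and

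$$I:=\int S^2dx=\frac{32}{3\pi}<3.4,\qquad\int|x|S^2dx=4.$$

For $T\ge0$ let $\varphi(x)=x/(x+T)$ if $x>0$ and $\varphi(x)=0$ otherwise. The following lemma uses the Laplace transform method for one-sided approximation of Graham, Holt and Vaaler, further developed by Carneiro and Littmann (see [4]).

LEMMA 1. *There is a function $H$ of type 2 such that*

$$H\le\varphi\le H+CS^2\ \text{ on }\mathbb R,\qquad C=1/\max\{1+0.8T,\ 1.6T\}.$$

*The derivatives of $(x+T)H(x)$ and $C(x+T)S(x)^2$ are bounded on $\mathbb R$ by an absolute constant.*

*Proof.* We have $S(z)=\prod_\nu(1-z^2/j_\nu^2)$, where $3<j_1<j_2<\dots$ are the positive zeros of $J_1$. Hence $S(z)^{-2}=\int e^{-zs}\rho(s)ds$ for $|\operatorname{Re}z|<3$, where $\rho$ is the density of a sum of independent Laplace variables. The power series of $S$ gives $S(iv)\ge(1+v^2/16)^2$. By Fourier inversion,

$$\rho\le\frac1{2\pi}\int(1+v^2/16)^{-4}dv=\frac58.$$

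Put $\sigma(s)=\int_0^\infty e^{-Tt}\rho(s-t)dt$. Since $\rho\le5/8$ and $\int\rho=1$,

$$0\le\sigma\le\frac58\int_0^{8/5}e^{-Tt}dt\le C.$$

Here we used $(1-e^{-y})/y\le\min\{1/(1+y/2),1/y\}$. Define

$$H(z)=\begin{cases}zS(z)^2\displaystyle\int_{-\infty}^0e^{-zs}\sigma(s)ds,&\operatorname{Re}z<3,\\[3mm] \dfrac z{z+T}-zS(z)^2\displaystyle\int_0^\infty e^{-zs}\sigma(s)ds,&\operatorname{Re}z>0.\end{cases}$$

The two expressions agree in the common strip, where the two-sided Laplace transform of $\sigma$ is $1/((z+T)S(z)^2)$. Using the first for $\operatorname{Re}z\le1$ and the second for $\operatorname{Re}z\ge1$, we see that $H$ is of type 2. For real $x\ne0$,

$$\varphi(x)-H(x)=S(x)^2\,|x|\int_0^\infty e^{-|x|s}\sigma(s\operatorname{sgn}x)\,ds\in[0,CS(x)^2],$$

and $H(0)=\varphi(0)=0$.

Since $C\le1$ and $CT\le5/8$, the function $C(x+T)S^2$ is $O(1)$. By Bernstein's inequality, so is its derivative. It also follows that $G(x)=(x+T)H(x)$ equals $x_++O(1)$. Thus $G(x+s)-G(x)=O(1)$ for $0\le s\le1$, and Bernstein's inequality gives $G'(x+s)-G'(x)=O(1)$. Integration over $s$ yields $G'=O(1)$. □

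THEOREM 5. *The gap of the type 1 problem, and of both of its relaxations, is at most $(2\pi^2+o(1))/L^2$.*

*Proof.* It suffices to treat the relaxations. After a translation, their shape constraints say that $y(q_{y-1}-q_y)\ge0$ for all $y\in\mathbb Z$. Applying the reflection $j\mapsto-1-j$ and passing to the complementary event if necessary, we may assume $r\ge0$. Put $\delta=\theta/2$, $T=\delta r$ and

$$\begin{aligned}\Lambda_q(\Phi)&=\sum_yy(q_{y-1}-q_y)\Phi(\delta(y-r))\\&=\sum_jq_j\big[(j+1)\Phi(\delta(j+1-r))-j\Phi(\delta(j-r))\big].\end{aligned}$$

By the first expression, $\Lambda_q$ is a positive functional for feasible $q$. By the second, $\Lambda_q(\varphi)=\sum_{j\ge r}q_j$. For $\Phi=H$ and $\Phi=CS^2$ the bracket is of type $\theta$ in $j$, and it is $O(1)$ by Lemma 1. Hence (3.6) yields

$$\Lambda_f(H)-O(L^{-4})\le\sum_{j\ge r}q_j\le\Lambda_f(H)+C\Lambda_f(S^2)+O(L^{-4}). \tag{3.8}$$

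Let $u=(a-b)/w$. By (3.1) and (3.7),

$$y(f_{y-1}-f_y)\le\frac{ab}w(ay_++by_-)=\frac{w^2}8(1-u^2)(|y|+uy).$$

Since $S$ is even and $T\in\delta\mathbb Z$, we obtain $\Lambda_f(S^2)\le w^2A/(8\delta^2)$, where

$$A=(1-u^2)\,\delta\sum_{x\in\delta\mathbb Z}\big(|x|+(T-|x|)_++uT\big)S(x)^2.$$

We apply Poisson's summation formula, noting that $2\pi/\delta>2$. It gives $\delta\sum S^2=I$. Next, $S^2$ is the characteristic function of a random variable $Z$ with values in $[-2,2]$. For $|\omega|>2$ the Fourier transform of $|x|S^2$ is therefore $-2E[(\omega+Z)^{-2}]<0$. Hence $\delta\sum|x|S^2\le4$. Finally, $\delta\sum(T-|x|)_+S^2\le\min\{T^2,IT\}$. Thus

$$A\le(1-u^2)\big(4+\min\{T^2,IT\}+uIT\big).$$

If $T\le1.8$, then $u(1-u^2)\le2/\sqrt{27}$ gives $A\le4+T^2+1.31T\le4+3.2T$. If $T\ge1.8$, then $(1+u)(1-u^2)\le32/27$ gives $A\le4+4.03T\le6.4T$. In both cases $CA\le4$. By (3.8), the gap is at most $2w^2/\theta^2+O(L^{-4})$. □

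### 3.2. TYPE 2: The Case of the Logconcavity Constraint

THEOREM 6. *Let $p,q$ be finitely supported logconcave distributions on $\mathbb Z$ with the same first $m$ moments. Then, for every $r$,*

$$\frac12\|p-q\|\le\frac{\pi^4/16+o(1)}{L^2},\qquad\Big|\sum_{j\ge r}(p_j-q_j)\Big|\le\frac{\pi(1+2/e)/4+o(1)}{L^2}.$$

*Proof.* Apply Theorem 4 to $q$ as well, and let $g$ be the resulting distribution. By symmetry, we may assume that the value of $w$ belonging to $q$ does not exceed the one belonging to $p$. We use the quantities $w,\theta,K$ of $p$, and as before we may assume $\theta<\pi$. Then $w=O(1/L)$, so $|f_{j\pm1}-f_j|\le2wf_j$, and the same holds for $g$.

Write $f-g=d+\eta$ with $\eta=K*(f-g)$. Then $\hat d=0$ on $[-\theta,\theta]$. By (3.1), (3.2) and (B), $\|\Delta^l\eta\|=O(\theta^lL^{-4})$ for $l=0,1,2$.

We have $\Delta^2f=\Gamma(f)-\kappa(f)$, where

$$\Gamma_j(f)=\frac{(f_{j+1}-f_j)(f_j-f_{j-1})}{f_j},\qquad\kappa_j(f)=f_j-\frac{f_{j-1}f_{j+1}}{f_j}\ge0.$$

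Under $f$, the variables $f_{j+1}/f_j-1$ and $1-f_{j-1}/f_j$ have mean zero. A mean zero variable with values in $[-s,t]$ has variance at most $st$. Thus (3.1) and the Cauchy–Schwarz inequality give

$$\|\kappa(f)\|=\sum_j\Gamma_j(f)\le4\sinh\frac a2\sinh\frac b2\le\Big(\frac14+o(1)\Big)w^2.$$

The last bound also holds for $\|\kappa(g)\|$.

On the convex cone $|x|,|y|\le2wz$, the partial derivatives of $xy/z$ are bounded by $2w$, $2w$ and $4w^2$. Using this to estimate $\Gamma(f)-\Gamma(g)$, we get

$$\|\Delta^2(f-g)\|\le\Big(\frac12+o(1)\Big)w^2+4w\|\Delta(f-g)\|+4w^2\|f-g\|.$$

Put $Y=\|\Delta^2d\|$. By (2.1) and the bounds for $\eta$, this implies $Y\le(\frac12+o(1))w^2+O(Y/L)$. Hence $Y\le(\frac12+o(1))w^2$. Since $\|p-q-d\|=O(L^{-4})$, the first assertion follows from (2.1).

For the second assertion, use $|\hat d(\omega)|\le Y/(2\sin\frac\omega2)^2$ and Fourier inversion. With $x=\theta/2$,

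$$\Big|\sum_{j\ge r}d_j\Big|\le\frac Y\pi\int_\theta^\pi\frac{d\omega}{(2\sin\frac\omega2)^3}=\frac Y{8\pi}\Big(\frac{\cos x}{\sin^2x}+\log\cot\frac x2\Big)\le\frac{(1+2/e)Y}{2\pi\theta^2}.$$

The last step uses $x^2\cos x\le\sin^2x$ and $x^2\log\cot(x/2)\le x^2\log(2/x)\le2/e$. □

### 3.3. TYPE 3: The Case of No Shape Constraint

Apply (3.6) to the minorant and the majorant in Theorem 3, translated by $r$. By (3.7), the gap is at most

$$\frac w4\sum_j\Big(\frac{\sin(\theta j/2)}{\theta j/2}\Big)^2+O(L^{-4})=\frac{\pi w}{2\theta}+O(L^{-4})=\frac{\pi^2/2+o(1)}L.$$

## 4. Extremal Examples

Both examples rest on the following observation. Let $F(x)=P(x)\operatorname{sech}\alpha x$, where $P$ is a polynomial of degree at most $m$. The Fourier transform of $\operatorname{sech}\alpha x$ is $\frac\pi\alpha\operatorname{sech}\frac{\pi\omega}{2\alpha}$. Differentiating, we see that $\hat F(\omega)=R(\tanh\frac{\pi\omega}{2\alpha})\operatorname{sech}\frac{\pi\omega}{2\alpha}$ with a polynomial $R$ of degree at most $m$. By Theorem 2,

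$$|\hat F(\omega)|\le4m\,e^{-\pi|\omega|/(2\alpha)}\|\hat F\|_\infty. \tag{4.1}$$

For $s=0,1$ let $\lambda_s$ be the infimum of $\frac12\int P(x)|x|^se^{-|x|}dx$ over the polynomials of degree at most $m$ with $P\ge0$ on $\mathbb R$ and $P(0)=1$. The case $s=0$ of the next lemma concerns the classical weight of [7, 10].

LEMMA 2. *We have $\lambda_1\ge(2\pi^2-o(1))/L^2$ and $\lambda_0\ge(\pi^2/2-o(1))/L$.*

*Proof.* A nonnegative polynomial is a sum of squares, so we may take $P=Q^2$. Put $E_s^2=\int Q^2|x|^se^{-|x|}dx$. Fix $\alpha>1/2$ and let $U=Q\operatorname{sech}\alpha x$ and $\tau=4\alpha^2L/\pi$.

By the Cauchy–Schwarz inequality, $\int|xU|=O(E_s)$. Applying (4.1) to $xU$ and integrating from infinity, we get $\hat U(\omega)=O(me^{-\pi|\omega|/(2\alpha)}E_s)$.

The formula $\int_0^\infty e^{-zx}J_1(x)dx=1-z/\sqrt{1+z^2}$ shows that the Fourier transform of $\frac\tau2J_1(\tau|x|)$ equals 1 for $|\omega|<\tau$ and $1-|\omega|/\sqrt{\omega^2-\tau^2}$ for $|\omega|>\tau$. Thus

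$$Q(0)=\frac\tau2\int U(x)J_1(\tau|x|)dx+\frac1{2\pi}\int_{|\omega|>\tau}\frac{|\omega|\,\hat U(\omega)}{\sqrt{\omega^2-\tau^2}}d\omega.$$

The second term is $O(m^{1-2\alpha}\sqrt\tau E_1)=o(E_1)$. The square of the first is at most

$$\frac{\tau^2E_1^2}4\int\frac{J_1(\tau x)^2}{|x|}\,e^{|x|}\operatorname{sech}^2\alpha x\,dx.$$

After the substitution $y=\tau x$, dominated convergence shows that this integral tends to $\int J_1(y)^2|y|^{-1}dy=1$. Hence $\lambda_1\ge(2-o(1))/\tau^2$.

For $s=0$ use the kernel $\sin(\tau x)/(\pi x)$ instead. Its Fourier transform is the indicator of $[-\tau,\tau]$ and its square has integral $\tau/\pi$. The same argument gives $\lambda_0\ge(\pi-o(1))/(2\tau)$. Finally, let $\alpha\downarrow1/2$. □

**Example 1. *A path with two arcs.*** Let $\xi_1,\xi_2$ be independent and beta distributed on $(0,N)$, with parameters $(1,N)$ and $(N,1)$. Divide $(0,2N)$ into $2N^2+1$ cells of equal length $h$, numbered from 0. Let $\xi$ be the number of the cell containing $\xi_1+\xi_2$. The distribution of $\xi$ is symmetric and logconcave (see [15]), so $k=N^2$ is a mode. Let $r=k+1$.

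THEOREM 7. *For fixed $m$ and $N\to\infty$, the lower limit of the gap in Example 1 is at least $\lambda_1$ for type 1, and at least $\lambda_0$ for type 3.*

*Proof.* We work with $h(\xi-k)$, whose moments converge to those of the Laplace density $e^{-|x|}/2$. In Khinchine's representation, this density is the mixture of the uniform distributions between 0 and $y$, with mixing measure $d\nu=\frac12|y|e^{-|y|}dy$.

Let $0<\lambda<\lambda_1$. The functional $P\mapsto\int Pd\nu-\lambda P(0)$ is positive on all nonzero nonnegative polynomials of degree at most $m$. By separation, its moment vector lies in the interior of the convex cone generated by the vectors $(1,y,\dots,y^m)$, $y\ne0$. It is therefore a finite combination $\sum_tc_t(1,y_t,\dots,y_t^m)$, with all $c_t>0$, of such vectors that span $\mathbb R^{m+1}$.

Divide the $l$th coordinate by $l+1$. It follows that the Laplace distribution has the same first $m$ moments as

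$$\lambda\delta_0+\sum_tc_tU_t, \tag{4.2}$$

where $\delta_0$ is the unit mass at 0 and $U_t$ is uniform between 0 and $y_t$. The moment vectors of the $U_t$ also span $\mathbb R^{m+1}$.

Replace each $U_t$ by the uniform distribution on the points of $h\mathbb Z$ in the same closed interval. Either keep $\delta_0$, or replace it by the uniform distribution on $h\mathbb Z\cap[0,\sqrt h]$. As $N\to\infty$, these replacements change the moments by $o(1)$. By the spanning property, in both versions we can change the $c_t$ by $o(1)$ so that the moments of orders $0,\dots,m$ become exactly those of $h(\xi-k)$.

For large $N$ both mixtures have positive weights, lie on the prescribed grid and are unimodal with mode 0. The probabilities they assign to $(0,\infty)$ differ by $\lambda+o(1)$.

For type 3, apply the separation argument to the Laplace distribution itself, with $\lambda<\lambda_0$. This gives (4.2) with point masses at $y_t\ne0$ in place of the $U_t$. Round these to the grid, put the mass $\lambda$ at either 0 or $h$, and adjust the weights as before. □

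**Example 2. *Two logconcave distributions.*** We perturb a nearly two-sided geometric distribution by an oscillating sequence.

THEOREM 8. *Fix $\theta\in(0,\pi)$. As $m\to\infty$, there are finitely supported logconcave distributions $p^+,p^-$ on $\mathbb Z$, with common mode 0 and the same first $m$ moments, such that*

$$\frac12\|p^+-p^-\|\ge\frac{\pi^2\theta^2-o(1)}{16L^2},\qquad\Big|\sum_{j\ge1}(p_j^+-p_j^-)\Big|\ge\frac{\pi\theta^2(\pi-\theta)-o(1)}{32L^2}.$$

*Proof.* Fix $\varepsilon\in(0,1/4)$ and put

$$\gamma=\pi-\theta,\qquad\alpha=\frac{(1-\varepsilon)\pi\theta}{2L},\qquad u_j=(-1)^j\Big(\frac{\sin(\gamma j/2)}{\gamma j/2}\Big)^2.$$

Then $u_0=1$, $\|u\|=2\pi/\gamma$, $\|\Delta^2u\|=8\pi/\gamma$, and $\hat u=0$ on $[-\theta,\theta]$.

*Step 1: the moments.* Let $F=P\operatorname{sech}\alpha x$ with $\deg P\le m$. By (4.1),

$$|\hat F(\omega)|\le4m^{-\varepsilon}e^{\theta-|\omega|}\|\hat F\|_\infty,\qquad|\omega|\ge\theta.$$

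In particular, $|\hat F|$ attains its maximum in $(-\theta,\theta)$. At that point Poisson's formula $\sum_jF(j)e^{ij\omega}=\sum_l\hat F(\omega+2\pi l)$ yields $\|\hat F\|_\infty\le2\sum_j|F(j)|$. Therefore

$$\Big|\sum_ju_jF(j)\Big|=\frac1{2\pi}\Big|\int_{|\omega|\ge\theta}\hat F(\omega)\hat u(-\omega)d\omega\Big|=O(m^{-\varepsilon})\sum_j|F(j)|.$$

By the Hahn–Banach theorem there is a real sequence $\eta$, with $\sup_j|\eta_j|=O(m^{-\varepsilon})$, such that

$$\sum_j(u_j-\eta_j)\,j^l\operatorname{sech}\alpha j=0,\qquad l=0,\dots,m. \tag{4.3}$$

Replacing $\eta$ by its even part, we may assume that it is even.

*Step 2: logconcavity.* Put

$$\kappa_j=|\Delta^2u_j|+\varepsilon(1+|j|)^{-3/2}+\alpha^2e^{-\varepsilon\alpha|j|},\qquad\lambda=\frac{2(1-\varepsilon)\alpha}{\|\kappa\|}.$$

Then $\|\kappa\|=8\pi/\gamma+O(\varepsilon)+o(1)$. Let $V$ be the even sequence with $V_0=0$ and $\Delta^2V=\lambda\kappa$. For $j\ge0$ we have

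$$V_{j+1}-V_j=\frac\lambda2\sum_{|l|\le j}\kappa_l\le(1-\varepsilon)\alpha.$$

These differences exceed $(1-2\varepsilon)\alpha$ from an index on that does not depend on $m$. Hence

$$Z:=\sum_je^{-V_j}\le\frac{2+o(1)}{(1-2\varepsilon)\alpha}.$$

The numbers $t_j=e^{V_j}\operatorname{sech}\alpha j$ satisfy $t_j\le2e^{-\varepsilon\alpha|j|}$, and $t_j\to1$ for each fixed $j$. Define

$$p_j^\pm=Z^{-1}e^{-V_j}(1\pm\lambda v_j),\qquad v_j=(u_j-\eta_j)t_j.$$

As $\lambda\to0$ and $v$ is bounded, these even sequences are positive. By (4.3), they are probability distributions with the same first $m$ moments. Since $u_j=O(j^{-2})$, we have, uniformly in $j$,

$$\lambda^{-1}\log(1\pm\lambda v_j)=\pm u_j+o(1)(1+|j|)^{-3/2}+O(m^{-\varepsilon})e^{-\varepsilon\alpha|j|}.$$

Because $m^{-\varepsilon}=o(\alpha^2)$, the second differences of this sequence are smaller than $\kappa_j$. Thus $\Delta^2\log p^\pm<0$ everywhere.

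*Step 3: the distance.* We have $p^+-p^-=(2\lambda/Z)u'$, where $u_j'=(u_j-\eta_j)\operatorname{sech}\alpha j$ and $\|u'-u\|\to0$. Moreover,

$$\frac{2\lambda}Z\ge(1-O(\varepsilon)-o(1))\,\frac{\pi\theta^2\gamma}{16L^2}.$$

The sequence $u'$ is even and has sum zero, so $\sum_{j\ge1}u_j'=-\frac12+o(1)$. Also, $\frac12\|u'\|=\pi/\gamma+o(1)$. As $\varepsilon$ is arbitrary, both estimates follow for these infinitely supported distributions.

Finally, restrict $p^\pm$ to $[-N,N]$. Restore the equality of the moments of orders $0,\dots,m$ by changing $p_0^+,\dots,p_m^+$, and normalize. The changes solve a fixed Vandermonde system whose right hand side tends to zero as $N\to\infty$. They affect only finitely many of the strict logconcavity inequalities. For large $N$, therefore, logconcavity, the mode and the two estimates are preserved. □

Letting $\theta\uparrow\pi$ in Theorem 8, we obtain the lower estimate for $D(m)$. The choice $\theta=2\pi/3$ gives the lower estimate in (1.3), even if the mode is prescribed. Together with Lemma 2, Theorem 7 and Section 3, this completes the proof of (1.2)–(1.4).

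## 5. Application in PERT

Consider, as in [16, Section 6], a path whose arc lengths are independent and beta distributed with shape parameters at least 1. Discretize its length by subintervals of equal length. Suppose that the mode and the moments of the discretized length are known exactly.

Let $m(\varepsilon)$ be the least number of moments for which the unimodal bounds on every value of the c.d.f. differ by at most $\varepsilon$, for all such paths and subdivisions. The discretized length is logconcave, and Example 1 belongs to this class. Hence Theorems 5 and 7 and Lemma 2 give

$$m(\varepsilon)=\exp\Big(\frac{\sqrt2\,\pi+o(1)}{\sqrt\varepsilon}\Big),\qquad\varepsilon\to0.$$

Without shape information the corresponding number is $\exp\big((\pi^2/2+o(1))/\varepsilon\big)$.

Theorem 8 limits all other methods that use the same data. Suppose that a method receives only the grid, the mode and the first $m$ moments, and encloses the c.d.f. values of every logconcave distribution in intervals of length $\varepsilon$. Then it needs

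$$m\ge\exp\Big(\frac{\pi^2/\sqrt{216}-o(1)}{\sqrt\varepsilon}\Big).$$

These are asymptotic worst case statements, and a few moments may well suffice for a particular path. The distributions in Example 2 are not claimed to be path lengths, so the last bound does not cover methods that exploit the beta form of the arcs.
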